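\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\title{On Tensor Train Layers for ReLU Networks: Exact Simulation, Depth Collapse at Exponential Width, and Expressive Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor train (TT) layers and weight pruning are usually compared by the number of parameters they store. We study what a given number of TT parameters can represent, for ReLU networks whose weights and biases are tensor trains and whose architecture may be chosen freely. First, every pruned network of size $s$ is computed exactly by a TT network with $O(s)$ parameters, three more layers, and width $O(s^2)$. Second, if exponential width is allowed, the depth can be removed. Every scalar ReLU network of size $s$, of any depth, is uniformly $\varepsilon$-approximated on $[0,1]^d$ by a TT network with \emph{one} hidden layer and $\tO((s+d^2)B)$ parameters, all from a fixed six-element set. Here $B=\lceil\log_2(2s\Gamma/\varepsilon)\rceil$ and $\Gamma$ is a product of layer norms. The term $sB$ is optimal in the worst case, up to logarithmic factors. For dyadic weights, $\lceil\log_2(d+2)\rceil+2$ hidden layers represent the network exactly on the cube, with polynomial description length. Third, on Boolean inputs, TT classifiers with $L$ hidden layers and polynomial description length decide exactly the $L$-th level of the nonuniform counting hierarchy. Hence, unless $\mathsf{PP}\subseteq\mathsf{P}/\poly$, some such classifiers with one hidden layer have no pruned equivalent of polynomial description length at any depth. These results concern storage, and not the cost of training or evaluation.
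\end{abstract}

\section{Introduction}

Large neural networks are expensive to store, and two remedies are widely used. Weight pruning keeps a few entries of each weight matrix \cite{han}. A tensor train (TT) layer reshapes the matrix into a tensor and stores a chain of small cores \cite{oseledets,novikov}. Li et al.\ \cite{li} place both in one training framework, in which the format enters as a constraint, and measure the outcome by the number of stored weights. They show that their algorithm converges to a critical point under a coercivity assumption. An earlier question is left open: \emph{which functions can each format represent with a given number of parameters?}

The question is most interesting for TT layers, whose width is not tied to their parameter count. Novikov et al.\ \cite{novikov} used this freedom to train a shallow network with $262{,}144$ neurons in one hidden layer.

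\textbf{Research Gaps.} Tensor methods in network theory are surveyed in \cite{borsoi}. Existing expressivity results mostly treat models in which the \emph{function} is a tensor decomposition \cite{cohen,khrulkov} or a composition of such functions \cite{eigel}. These differ from ReLU networks with TT \emph{weights}. The closest comparison of formats is due to Dao et al.\ \cite{dao}, who show that products of butterfly matrices capture sparse matrices with logarithmic overhead. For ordinary networks, reducing the depth can cost exponentially many neurons \cite{telgarsky,eldan}, and therefore exponentially many parameters. This also applies to the exact representations whose depth is logarithmic in the input dimension \cite{arora,bakaev}. Shallow approximators with very few parameters do exist, but they use special activations and unbounded precision \cite{maiorov,yarotsky}. To our knowledge, it was not known whether TT networks match pruned networks at equal parameter count, or whether depth separations survive when parameters are counted in the TT format.

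Our \textbf{main contributions} are the following. In all of them the architecture may change, and the biases are stored as tensor trains and counted.
\begin{itemize}
\item \textbf{Exact simulation at polynomial width.} A pruned or low-rank network of size $s$ is a TT network with $O(s)$ parameters (Theorem~\ref{thm:sim}). A similar bound holds for matrices whose binary digits are produced by a small decoder network (Corollary~\ref{cor:dec}).
\item \textbf{Depth collapse at exponential width.} One TT hidden layer uniformly approximates any ordinary scalar ReLU network on the cube. Up to logarithmic factors, the parameter count is $s+d^2$ times the working precision of the original network (Theorem~\ref{thm:one}). Each parameter fits in three bits. For dyadic weights, $O(\log d)$ hidden layers and polynomially many parameters give zero error (Theorem~\ref{thm:exact}).
\item \textbf{An exact characterization at every depth.} On Boolean inputs and at polynomial description length, $L$ hidden TT layers correspond to the $L$-th level of the nonuniform counting hierarchy (Theorem~\ref{thm:ch}). In particular, the simulation of pruned networks has no polynomial converse unless $\mathsf{PP}\subseteq\mathsf{P}/\poly$.
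\end{itemize}

Several ingredients are classical. Encoding strings by products of small matrices goes back to Paterson \cite{paterson}, and was applied to matrix product operators in \cite{kliesch}. Checking a computation by sorting is standard \cite{gurevich}. So is the passage from Fourier expansions to ridge functions \cite{barron}. The counting hierarchy is known to correspond to uniform constant-depth threshold circuits of exponential size \cite{allender}. Theorem~\ref{thm:exact} uses the convex decomposition of \cite{zhang} and an inclusion--exclusion identity of the type found by Naiman and Wynn \cite{naiman}. The central new step is Lemma~\ref{lem:ridge}, in which a bias vector of bounded TT-rank verifies an arbitrary computation.

Section~\ref{sec:back} fixes the models. Section~\ref{sec:method} presents the constructions and their guarantees, and Section~\ref{sec:comp} examines their limits. Section~\ref{sec:conc} concludes. All proofs are in the appendix.

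\section{Notation and Research Background}\label{sec:back}

\subsection{Notations}

We write $\sigma(t)=\max\{0,t\}$ and define the hat function
\begin{equation}\label{eq:hat}
\varphi(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=\max\{0,1-|t|\}.
\end{equation}
The symbol $\otimes$ is the Kronecker product, $\one$ is an all-ones vector, and $\|A\|_\infty$ is the largest absolute row sum of $A$. We write $\tO(X)$ for $O(X\log^c(2X))$ with an absolute constant $c$. A number is \emph{dyadic} if its binary expansion is finite. Finally,
\[
\mathbb{A}=\{0,\,1,\,-1,\,2,\,-2,\,\tfrac12\}.
\]

\subsection{Tensor Train Layers}

Index the rows of a matrix $W$ lexicographically by $(i_1,\dots,i_q)$ and its columns by $(j_1,\dots,j_q)$, where $i_t$ takes $m_t\ge1$ values and $j_t$ takes $n_t\ge1$ values. A TT representation with modes $(m_t,n_t)$ and ranks $r_t$ is
\[
W(i,j)=G_1(i_1,j_1)\,G_2(i_2,j_2)\cdots G_q(i_q,j_q),\qquad G_t(i_t,j_t)\in\R^{r_{t-1}\times r_t},\quad r_0=r_q=1.
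\]
It has $\sum_t r_{t-1}m_tn_tr_t$ parameters, zeros included. Vectors are the case $n_t\equiv1$. We use the following elementary rules.
\begin{enumerate}
\item[(R1)] For equal modes, ranks add under sums and multiply under entrywise products. A sum uses block-diagonal cores, so it creates no new nonzero entries. A Kronecker product concatenates the cores.
\item[(R2)] Cores with $m_t=n_t=1$ may be inserted anywhere. They can act as identities, or multiply the result by $-1$, $2$ or $\frac12$.
\item[(R3)] The integer spelled in binary by a fixed subsequence of a bit string $b$ has rank at most $2$. Use the core $\left(\begin{smallmatrix}1&b_t\\0&2\end{smallmatrix}\right)$ at the selected positions and the identity elsewhere, and take the upper right entry of the product.
\item[(R4)] The acceptance indicator of a deterministic automaton with $r$ states has rank at most $r$ and core entries in $\{0,1\}$. The transitions may depend on the position.
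\item[(R5)] Any vector indexed by $q$ bits has a representation with $r_t\le\min\{2^t,2^{q-t}\}$, and hence with $O(2^q)$ parameters.
\end{enumerate}

\subsection{Pruned Networks and Circuits}

An \emph{ordinary network} with $N$ layers, of which $N-1$ are hidden, is a map
\[
x\mapsto W_N\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_N,\qquad x\in\R^d .
\]
Its \emph{size} $s$ is the number of nonzero weights and biases plus the number of inputs and neurons. Once idle units are removed, this is proportional to the count used in pruning.

Circuits consist of NAND gates. Their size counts both inputs and gates, and their outputs are distinct gates. We use two known results.

\begin{fact}[\cite{schonhage,brent,pippenger}]\label{fact:arith}
Addition, comparison and multiplication of $n$-digit numbers have circuits of size $\tO(n)$. So does the evaluation of $\cos(\pi t)$ to absolute accuracy $2^{-n}$, for a dyadic $t$ with $O(n)$ digits.
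\end{fact}

The counting hierarchy is defined by $\mathsf{C}_0\mathsf{P}=\mathsf{P}$ and $\mathsf{C}_{L+1}\mathsf{P}=\mathsf{PP}^{\mathsf{C}_L\mathsf{P}}$. The suffix $/\poly$ allows advice of polynomial length.

\begin{fact}[\cite{wagner,toran}]\label{fact:ch}
A language lies in $\mathsf{C}_L\mathsf{P}$ if and only if it is defined by $L$ majority quantifiers, over strings of polynomial length, applied to a polynomial-time predicate.
\end{fact}

\section{Methodology}\label{sec:method}

\subsection{Problem Formulation}

\begin{definition}
A \emph{TT network} is a ReLU network in which every weight matrix and every bias is given by a TT representation. Its \emph{parameters} are all the entries of all its cores. Each layer chooses its own modes, and the input and output may be padded with zeros.
\end{definition}

For a network of either kind with dyadic parameters, the \emph{description length} is the number of bits needed to write down its architecture and its parameters. Given an ordinary network, we look for a TT network that computes or approximates the same function with few parameters and few layers.

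Decomposing each matrix where it stands can be very wasteful. For example, consider the $n\times n$ permutation matrix that exchanges the two halves of its index. It has $n$ nonzero entries, but its TT-rank is $n$ when both cores have modes $(\sqrt n,\sqrt n)$. Our constructions therefore add neurons. They create a regular array of candidates, which is cheap in the TT format, and use the activation to remove the unwanted ones.

\subsection{Conversion Algorithm}

For depth collapse, the candidates are indexed by all conceivable transcripts of a circuit. A tensor train of bounded rank recognizes the correct ones.

\begin{lemma}[Transcript Test]\label{lem:test}
For a circuit of size $n\ge2$ there are $q=O(n\log n)$ and $E:\{0,1\}^q\to\mathbb{Z}$ with the following properties.
\begin{enumerate}
\item The zeros of $E$ are in bijection with the inputs of the circuit. The zero that belongs to an input ends with the values of all nodes on that input, in an order that we may prescribe.
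\item $E$ is a tensor train with $O(q)$ cores, ranks at most $11$, and core entries in $\mathbb{A}$.
\end{enumerate}
\end{lemma}

Adding a large multiple of $E$ to the bias cancels the contribution of every false transcript. The remaining neurons can then have any weights that a small circuit can compute.

\begin{lemma}[Circuit-Generated Hidden Layer]\label{lem:ridge}
Let a circuit of size $n$ map its input $z$ to $a(z)\in\mathbb{Z}^d$ and $\beta(z),c(z)\in\mathbb{Z}$. Each integer is output as a difference of two binary numbers, which have at most $B$ digits in the case of $a$. Let $u,v\ge0$ be integers. Then
\begin{equation}\label{eq:ridge}
x\mapsto 2^{-v}\sum_z c(z)\,\varphi\big(2^u\langle a(z),x\rangle-\beta(z)\big)
\end{equation}
agrees on $[0,1]^d$ with a TT network that has one hidden layer and $O(n\log n+u+v+d^2B)$ parameters, all in $\mathbb{A}$. The ranks are at most $2\lceil\sqrt d\,\rceil$ for the hidden weights, $16$ for the hidden bias, and $4$ for the output weights.
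\end{lemma}

The sum in \eqref{eq:ridge} may have exponentially many terms. A deep network $f$ is converted in three steps.
\begin{enumerate}
\item Write a circuit that evaluates $f$ on a fine grid.
\item Expand the Fej\'er interpolant of the grid values in cosines, and each cosine in hat functions. This gives a sum of the form \eqref{eq:ridge}.
\item Output the cores provided by Lemma~\ref{lem:ridge}.
\end{enumerate}

\subsection{Expressivity Analysis}

We begin with polynomial width.

\begin{theorem}[Exact Simulation]\label{thm:sim}
Every ordinary network with $N$ layers, size $s$ and real weights is computed exactly on $\R^d$ by a TT network with $N+3$ layers, width $O(s^2)$ and $O(s)$ parameters.
\end{theorem}

A layer $UV^\top$ can be written as two ordinary layers, by $t=\sigma(t)-\sigma(-t)$. So the theorem also covers low-rank networks, with $s$ counting the entries of the factors and with the depth doubled. It further covers any format that has a small decoder.

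\begin{corollary}\label{cor:dec}
Let $W$ be a $2^q\times2^q$ matrix of nonnegative integers. Suppose that an ordinary network with $N$ layers and size $S$ maps the binary digits of $(i,j)$ to those of $W_{ij}$. Then $x\mapsto Wx$ is computed exactly on the unit cube by a TT network with $N+O(1)$ layers, width $O(4^qS^2)$ and $O(S+Nq+q^3)$ parameters.
\end{corollary}

Our main theorem removes the depth.

\begin{theorem}[One Hidden Layer]\label{thm:one}
Let $0<\varepsilon\le1$ and $f:[0,1]^d\to\R$. In each case below, there is a TT network $\Phi$ with one hidden layer and $p$ parameters such that $\sup_{[0,1]^d}|f-\Phi|\le\varepsilon$. Its parameters lie in $\mathbb{A}$, its ranks are as in Lemma~\ref{lem:ridge}, and its width is at most exponential in $p$.
\begin{enumerate}
\item[(a)] Suppose $f$ is an ordinary network of size $s$, with any depth and real weights. Put
\[
\Gamma=\prod_i\max\{1,\|[W_i,\,b_i]\|_\infty\},\qquad B=\lceil\log_2(2s\Gamma/\varepsilon)\rceil .
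\]
Then $p=\tO\big((s+d^2)B\big)$.
\item[(b)] Suppose $|f|\le H$ and $f$ is $H$-Lipschitz in the maximum norm, where $H\ge1$. Let $B\ge\log_2(2dH/\varepsilon)$ be an integer. Suppose a circuit of size $S$ computes $f$ to accuracy $\varepsilon/4$, with $O(B)$ output digits, at all points whose coordinates are multiples of $2^{-2B-7}$. Then $p=O(S\log S)+\tO(d^2B)$.
\end{enumerate}
\end{theorem}

The number $B$ is essentially a precision at which the original network can be safely evaluated. For example, suppose that the depth is polylogarithmic in $s$, that the weights and $1/\varepsilon$ are polynomial in $s$, and that $d^2\le s$. Then $p=\tO(s)$.

A few more layers remove the error as well. Their number depends only on the input dimension.

\begin{theorem}[Exact Depth Reduction]\label{thm:exact}
Let $f$ be a scalar ordinary network with $d$ inputs, dyadic weights and description length $n\ge d$. Then $f$ agrees on $[0,1]^d$ with a TT network that has $\lceil\log_2(d+2)\rceil+2$ hidden layers, description length $\poly(n)$ and width $2^{\poly(n)}$.
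\end{theorem}

Finally, we determine what each depth can do. A family of scalar networks $(\Phi_d)_{d\ge1}$ with dyadic parameters is \emph{compact} if $\Phi_d$ has description length $\poly(d)$. It \emph{classifies} the language $\bigcup_d\{x\in\{0,1\}^d:\Phi_d(x)>0\}$.

\begin{theorem}[Characterization]\label{thm:ch}
For each fixed $L\ge1$, compact TT networks with $L$ hidden layers classify exactly the languages in $\mathsf{C}_L\mathsf{P}/\poly$. With no restriction on the depth, they classify exactly the languages in $\mathsf{PSPACE}/\poly$.
\end{theorem}

\section{Comparison of Formats}\label{sec:comp}

Table~\ref{tab} summarizes the three conversions.

\begin{table}[h]
\centering
\caption{TT networks obtained from an ordinary network with $N$ layers, size $s$ and $d$ inputs. The last row assumes dyadic weights and description length $n$.}\label{tab}
\begin{tabular}{lllll}
\toprule
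Result & Hidden layers & Width & Parameters & Error\\
\midrule
Theorem~\ref{thm:sim} & $N+2$ & $O(s^2)$ & $O(s)$ & $0$ on $\R^d$\\
Theorem~\ref{thm:one} & $1$ & exponential & $\tO((s+d^2)B)$ & $\varepsilon$ on the cube\\
Theorem~\ref{thm:exact} & $\lceil\log_2(d+2)\rceil+2$ & exponential & $\poly(n)$ & $0$ on the cube\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality}

The exponential width in Theorem~\ref{thm:one} is necessary. Telgarsky's sawtooth \cite{telgarsky} with $N$ layers has $s=O(N)$ and, for $\varepsilon=1/4$, $B=O(N)$. Any $\varepsilon$-approximation with one hidden layer needs $2^{\Omega(N)}$ neurons. The theorem provides one with $\tO(N^2)$ parameters. So the separation holds for neurons and fails for TT parameters. The other bounds are also close to the best possible.

\begin{proposition}\label{prop:opt}
\begin{enumerate}
\item[(a)] Almost every linear function on $\R^d$, which is a network of size $O(d)$, needs at least $d$ parameters in any TT network that computes it exactly.
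\item[(b)] For large $s$ and $\varepsilon\le1/s$, there is a univariate ordinary network of size at most $s$ whose $\varepsilon$-approximation needs $\Omega(sB)$ parameters from $\mathbb{A}$, in TT networks of any depth.
\item[(c)] Let $d=\rho^2$ with $\rho\ge2$, and split the input index into two modes of size $\rho$, as in our construction. Networks with one hidden layer whose hidden weights have ranks below $\rho$ are not dense in $C([0,1]^d)$.
\end{enumerate}
\end{proposition}

\subsection{Conversion in the Opposite Direction}

Compact ordinary networks classify exactly $\mathsf{P}/\poly$, because they can be evaluated in polynomial time and can simulate NAND gates. Theorem~\ref{thm:ch} therefore has the following immediate consequence.

\begin{corollary}\label{cor:conv}
Every language classified by compact TT networks with one hidden layer is classified by compact ordinary networks if and only if $\mathsf{PP}\subseteq\mathsf{P}/\poly$. Compact TT classifiers with $L+1$ hidden layers are strictly more expressive than those with $L$ if and only if $\mathsf{C}_{L+1}\mathsf{P}\not\subseteq\mathsf{C}_L\mathsf{P}/\poly$.
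\end{corollary}

The first inclusion would give polynomial-size circuits for all of $\mathsf{NP}$. The second statement shows why the networks being flattened are assumed to be ordinary. Deep TT classifiers cannot all be flattened at polynomial cost unless the nonuniform counting hierarchy collapses.

\section{Conclusion}\label{sec:conc}

When the architecture is free to change, TT layers match pruning in parameter count, up to a constant factor, at quadratic width. At exponential width, one TT hidden layer approximates ordinary networks of every depth with a number of parameters nearly linear in $(s+d^2)B$. On Boolean inputs, each further layer adds one level of counting. A parameter count alone therefore says little about the cost of running a TT network, and compression ratios should be reported together with widths. We have not shown that any training algorithm finds these representations. It also remains open whether Theorem~\ref{thm:sim} holds with nearly linear width.

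\appendix
\bigskip
\noindent Contents of the appendix:
\begin{itemize}
\item Appendix~\ref{app:sim}: Theorem~\ref{thm:sim} and Corollary~\ref{cor:dec}.
\item Appendix~\ref{app:lem}: Lemmas~\ref{lem:test} and~\ref{lem:ridge}.
\item Appendix~\ref{app:one}: Theorem~\ref{thm:one}.
\item Appendix~\ref{app:ch}: Theorem~\ref{thm:ch}.
\item Appendix~\ref{app:exact}: Theorem~\ref{thm:exact}.
\item Appendix~\ref{app:opt}: Proposition~\ref{prop:opt}.
\end{itemize}

\section{Proofs of Theorem~\ref{thm:sim} and Corollary~\ref{cor:dec}}\label{app:sim}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\textbf{Normal form.} Pad the input and output to lengths that are powers of two, adding at least one input coordinate. Take a first layer with weight $(1,-1)^\top\otimes I$ and a bias with a single entry $1$, placed at a padded coordinate. Both have TT-rank one. This layer produces a vector $h^0\ge0$ that contains $\sigma(x)$, $\sigma(-x)$ and the constant $1$.

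Carry the constant through the network to absorb the biases, and replace the output $y$ by $(\sigma(y),\sigma(-y))$. It remains to simulate
\[
h^i=\sigma(W_ih^{i-1}),\qquad i=1,\dots,N.
\]
Let $s_i$ count the rows and nonzero entries of the new $W_i$. Let $s_0$ and $s_{N+1}$ be the lengths of $h^0$ and $h^N$. Then $\sum_is_i=O(s)$.

\textbf{Slots and labels.} Fix $1\le i\le N$. List the nonzero entries of each row of $W_i$, and pad each list with zeros to the next power of two. Concatenate the lists in order of decreasing length, and pad the result to length $2^{q_i}\le4s_i$. Each \emph{slot} $e\in\{0,1\}^{q_i}$ has a weight $w_i(e)$ and a column $\mathrm{src}_i(e)$. The column is arbitrary for padding slots.

Because the lengths are decreasing powers of two, the slots of any one row are exactly the strings with some prefix $\pi$. Give that row the \emph{label} $\pi10\cdots0\in\{0,1\}^{q_i+1}$. For any string $v$ of this length, put $T_i(v,e)=1$ if $v=\pi10\cdots0$ for a prefix $\pi$ of $e$, and $T_i(v,e)=0$ otherwise. Then
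\[
T_i(v,e)=(1,0)\prod_{t=1}^{q_i}\begin{pmatrix}[v_t=e_t]&v_t\\0&1-v_t\end{pmatrix}\begin{pmatrix}v_{q_i+1}\\1-v_{q_i+1}\end{pmatrix},
\]
where $[\cdot]$ is an indicator. Indeed, a nonzero term of the product must leave the first state at the last $1$ of $v$. So $T_i$ has rank at most $2$.

For $i=0$, both slots and labels are the indices of $h^0$, with $T_0=I$ and $w_0\equiv1$. For $i=N+1$, the slots are the indices of $h^N$, with $\mathrm{src}_{N+1}(e)=e$.

\textbf{The layers.} Put $g^0=h^0$ and $g^i(e)=h^{i-1}_{\mathrm{src}_i(e)}$, so that $g^i\ge0$. For a slot $e'$ of layer $i+1$, let $\lambda_i(e')$ be the label of neuron $\mathrm{src}_{i+1}(e')$. Read labels as integers, and let $\Lambda_i=\max_e|w_i(e)|$. For $i=0,\dots,N$, introduce the neurons
\begin{equation}\label{eq:gather}
Z^i(e',v)=\sigma\Big(\sum_e\big\{T_i(v,e)\,w_i(e)-\Lambda_i\,(v-\lambda_i(e'))^2\big\}\,g^i(e)\Big).
\end{equation}
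If $v\ne\lambda_i(e')$, every expression in braces is nonpositive, so $Z^i(e',v)=0$. If $v=\lambda_i(e')$, the value is $h^i_{\mathrm{src}_{i+1}(e')}$. Hence
\[
g^{i+1}(e')=\sum_vZ^i(e',v).
\]
For $i\ge1$, equation \eqref{eq:gather} is therefore a ReLU layer applied to $Z^{i-1}$. Its weight from neuron $(e,v'')$ to neuron $(e',v)$ is the expression in braces. The output layer is $(1,-1)\otimes I\otimes\one^\top$. In total there are $N+3$ layers, of width $O(s^2)$.

\textbf{Parameter count.} Use one core for the whole of $e'$, then cores for the digit pairs $(v_t,e_t)$, and then cores for the digits of $v''$. By (R1) and (R5), the term $T_iw_i$ has rank at most $2\min\{2^t,2^{q_i-t}\}$ after the $t$-th pair, and rank one elsewhere. The term $v^2-2v\lambda_i(e')+\lambda_i(e')^2$ has bounded rank by (R1) and (R3). The layer thus has $O(s_{i+1}+s_i+s_{i-1})$ parameters, where $s_{-1}=0$. Summing over $i$ gives $O(s)$.
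\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dec}]
Let $c_t$ be the digits of $W_{ij}$. For $\xi\in[0,1]$ we have $W_{ij}\,\xi=\sum_t2^t\sigma(\xi+c_t-1)$. As a function of $\xi$ and the digits of $(i,j)$, this is an ordinary network with $N+1$ layers and size $O(S)$. Convert it by Theorem~\ref{thm:sim}.

Run one copy for each $(i,j)$, by replacing each matrix $A$ with $I\otimes I\otimes A$ and each bias $b$ with $\one\otimes\one\otimes b$. This adds $O(q)$ parameters per layer. In the last layer, which has no bias, use $I\otimes\one^\top\otimes A$ to sum over $j$.

One initial layer supplies the inputs of the copies. It delivers $x_j$ through a weight matrix of TT-rank one. It delivers the digits through a bias that is a sum of $2q$ rank-one tensors, which takes $O(q^3)$ parameters.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:test} and~\ref{lem:ridge}}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
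Give each node one \emph{home pin}. For each gate, add three more pins, attached to its two input nodes and to the gate itself. There are $\nu\le4n$ pins. We consider two orders of them.
\begin{itemize}
\item In the \emph{initial} order, the pins attached to any one node are consecutive.
\item In the \emph{final} order, the three pins of each gate are consecutive, with its inputs first. The home pins come last, in the prescribed order.
\end{itemize}
Radix sort on the final positions, starting from the least significant digit, turns the initial order into the final one in $h=\lceil\log_2\nu\rceil$ passes. Each pass lists the pins whose current digit is $0$ and then those whose digit is $1$, keeping the order within both groups.

A transcript consists of rows $0,\dots,h$, each of $\nu$ bits, so $q=\nu(h+1)$. Row $t$ assigns values to the pins, in the order reached after $t$ passes. Call a transcript \emph{valid} if:
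\begin{enumerate}
\item[(i)] in row $0$, pins attached to the same node agree;
\item[(ii)] in row $h$, every gate triple obeys the NAND rule;
\item[(iii)] consecutive rows give each pin the same value.
\end{enumerate}
Valid transcripts correspond bijectively to inputs, and they end as required.

An automaton with states $0$, $1$ and \emph{reject} checks (i) and (ii). In row $0$ it remembers the previous bit. Within a gate triple it remembers the conjunction of the inputs read so far. By (R4), its rejection indicator $E_0$ has rank at most $3$.

For (iii), fix $c\in\{0,1\}$. In each row $t<h$, select the pins whose digit in pass $t+1$ is $c$. Let $A_c$ be the integer spelled by all the selected bits. Define $A_c'$ in the same way, but read those pins in row $t+1$. The passes preserve the order within each group, so the two strings list the same pins in the same order. Thus (iii) holds if and only if $A_0=A_0'$ and $A_1=A_1'$. Put
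\[
E=E_0+2(A_0-A_0')+2^{q+2}(A_1-A_1').
\]
The sum of the first two terms has absolute value below $2^{q+2}$, so $E=0$ forces $A_1=A_1'$. Parity then gives $E_0=0$, and so $A_0=A_0'$. Hence $E$ vanishes exactly on the valid transcripts. Rules (R1)--(R3) give ranks at most $3+4\cdot2=11$, $O(q)$ cores, and entries in $\mathbb{A}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
Apply Lemma~\ref{lem:test}. Order the nodes so that the digits of each output number appear from most to least significant. Make the digits of $a$ consecutive, grouped by significance.

For an arbitrary $b\in\{0,1\}^q$, let $a(b)$, $\beta(b)$ and $c(b)$ be the numbers read at these positions. With $\Lambda=2^{u+2n+2}$, we have
\[
|2^u\langle a(b),x\rangle-\beta(b)|\le\Lambda-1\qquad\text{for all }b\text{ and all }x\in[0,1]^d.
\]
Index the hidden neurons by $(e,b)$ with $e\in\{-1,0,1\}$. Give neuron $(e,b)$ the pre-activation
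\[
2^u\langle a(b),x\rangle-\beta(b)+\Lambda E(b)+e
\]
and the output weight $2^{-v}\kappa_e\,c(b)$, where $(\kappa_{-1},\kappa_0,\kappa_1)=(1,-2,1)$. By \eqref{eq:hat}, the output is
\[
2^{-v}\sum_bc(b)\,\varphi\big(2^u\langle a(b),x\rangle-\beta(b)+\Lambda E(b)\big).
\]
If $E(b)\ne0$, the argument of $\varphi$ has absolute value at least $1$, and the term vanishes. The remaining terms are those of \eqref{eq:ridge}.

By (R1)--(R3), the bias has ranks at most $4+11+1=16$ and the output weights have ranks at most $4$. Both use $O(q+u+v)$ cores with entries in $\mathbb{A}$.

For the hidden weights, let $\rho=\lceil\sqrt d\,\rceil$ and index the padded input by $(j_1,j_2)\in\{1,\dots,\rho\}^2$. We describe the cores by their action on a row vector $(y,w)\in\R^\rho\times\R^\rho$.
\begin{itemize}
\item Just before the digits of $a$, a core reads $j_1$. It sets $y$ to the $j_1$-th unit vector and $w$ to zero.
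\item Before each group of digits of equal significance, a core doubles $w$.
\item The core that reads a digit $b_t$ of $a_{(k_1,k_2)}$ adds $\pm b_t\,y_{k_1}$ to $w_{k_2}$. The sign is that of the binary number to which the digit belongs.
\item After these digits, a core reads $j_2$ and returns $w_{j_2}$.
\end{itemize}
The result is $a_{(j_1,j_2)}(b)$. This stretch has $O(dB)$ cores, of rank at most $2\rho$ and with $O(d)$ entries each. The other $O(q+u)$ cores have rank one and supply the factor $2^u$. All entries lie in $\mathbb{A}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\begin{proof}[Proof of part (b)]
\textbf{Fej\'er interpolation.} Let $\tau(t)\in[0,1]$ be the distance from $t$ to $2\mathbb{Z}$. Extend $f$ to $\R^d$ by $f(y)=f(\tau(y_1),\dots,\tau(y_d))$. Then $|f(x)-f(y)|\le H\sum_j\tau(x_j-y_j)$. Put $M=2^{2B+8}$ and
\[
F(t)=\frac1{M^2}\Big|\sum_{a=0}^{M-1}e^{\mathrm{i}\pi at}\Big|^2 .
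\]
Orthogonality of the $M$-th roots of unity, and the inequality $|\sin(\pi t/2)|\ge\tau(t)$, give
\begin{equation}\label{eq:fejer}
\sum_{k=0}^{M-1}F(t-2k/M)=1,\qquad 0\le F(t)\le\min\{1,(M\tau(t))^{-2}\}.
\end{equation}
For each $m\ge0$, at most two values of $k$ have $\tau(t-2k/M)\in[2m/M,2(m+1)/M)$. At such a point, $F\tau\le1/M$ if $m=0$ and $F\tau\le1/(2mM)$ otherwise. Consequently,
\begin{equation}\label{eq:moment}
\sum_kF(t-2k/M)\,\tau(t-2k/M)\le\frac{3+\ln M}{M}\le\frac4{\sqrt M}=2^{-B-2}.
\end{equation}

Let $K=\{0,\dots,M-1\}^d$. For $k\in K$, let $\hat f_k$ be the circuit's approximation to $f(2k/M)$. Define
\[
Q(x)=\sum_{k\in K}\hat f_k\prod_{j=1}^dF(x_j-2k_j/M).
\]
By \eqref{eq:fejer}, the products form a product probability distribution on $K$. So \eqref{eq:moment} yields
\[
|Q(x)-f(x)|\le\varepsilon/4+dH2^{-B-2}\le3\varepsilon/8 .
\]
Expanding the squares and taking real parts, we obtain
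\begin{equation}\label{eq:cos}
Q(x)=M^{-2d}\sum_{k,a,a'\in K}\hat f_k\cos\big(\pi\langle a-a',\,x-2k/M\rangle\big).
\end{equation}

\textbf{Hat functions.} On the cube, the inner products in \eqref{eq:cos} have absolute value below $2dM$. Put $u=d(2B+8)+B+4$. Let $l$ range over the integers in $[-2^\lambda,2^\lambda)$, where $\lambda=O(dB)$ satisfies $2^\lambda>2^{u+1}dM$. Let $C_l$ be the approximation to $\cos(\pi l2^{-u})$, of accuracy $2^{-u}$, given by Fact~\ref{fact:arith}. The translates of $\varphi$ form a partition of unity, so
\[
\Big|\cos(\pi t)-\sum_lC_l\,\varphi(2^ut-l)\Big|\le(\pi+1)2^{-u}\qquad\text{for }|t|<2dM.
\]
Substituting this into \eqref{eq:cos} gives
\[
\Phi(x)=M^{-2d}\sum_{k,a,a',l}\hat f_k\,C_l\;\varphi\Big(2^u\langle a-a',x\rangle-\frac{2^{u+1}}M\langle a-a',k\rangle-l\Big).
\]
There are $M^{3d}$ triples $(k,a,a')$, and $|\hat f_k|\le2H$. Hence
\[
|\Phi-Q|\le10HM^d2^{-u}=10H2^{-B-4}<\varepsilon/2,
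\]
and so $|\Phi-f|\le\varepsilon$.

\textbf{The circuit.} The function $\Phi$ has the form \eqref{eq:ridge}, with $z=(k,a,a',l)$ and $v=O(dB)$. The shift $\beta(z)$ is an integer because $M$ divides $2^u$. The circuit reflects $2k/M$ into the cube and computes $\hat f_k$. It also computes $C_l$, the product $\hat f_kC_l$, and $d$ products of $O(B)$-digit numbers. By Fact~\ref{fact:arith}, its size is $n=S+\tO(dB)$. The coordinates of $a$ and $a'$ have $2B+8$ digits. Lemma~\ref{lem:ridge} now gives $O(S\log S)+\tO(d^2B)$ parameters.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $\gamma_i$ be the $i$-th factor of $\Gamma$. All weights, and all activations on the cube, are bounded by $\Gamma$. Also, $f$ is $\Gamma$-Lipschitz. Since $d\le s$, we may take $H=\Gamma$ and the given $B$ in part (b).

Round all weights, biases and products to multiples of $2^{-P}$, where $P=2B+7$. The grid points are then represented exactly. Let $\delta_i$ be the largest error in layer $i$. As long as $\delta_{i-1}\le1$,
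\[
\delta_i\le\gamma_i\delta_{i-1}+3s\Gamma2^{-P}.
\]
There are at most $s$ layers, so induction gives $\delta_i\le3s^2\Gamma^22^{-P}\le\varepsilon/4$ for every $i$. The rounded evaluation consists of $O(s)$ operations on numbers with $O(B)$ digits. By Fact~\ref{fact:arith} it has a circuit of size $\tO(sB)$, and part (b) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:ch}}\label{app:ch}

A \emph{threshold quantifier} has the form ``for at least $\theta$ values of $y$'', where $\theta$ is an integer. Majority, existential and universal quantifiers are special cases.

\begin{lemma}\label{lem:count}
Let $R(x,\iota,y_1,\dots,y_L)$ be a predicate on bit strings with a circuit of size $n$, where $1\le L\le n$. The strings $x$ and $\iota$ may be empty. For threshold quantifiers $\mathsf{Q}_1,\dots,\mathsf{Q}_L$, let
\[
\chi(x,\iota)=\mathsf{Q}_1y_1\cdots\mathsf{Q}_Ly_L\,R(x,\iota,y_1,\dots,y_L).
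\]
There is a TT network with $L$ hidden layers and description length $\poly(n)$ whose output $\iota$, on input $x$, is the count tested by $\mathsf{Q}_1$. With one more hidden layer, this output is $\chi(x,\iota)$.

In both networks, every neuron index ends with $\iota$. After the first layer, all weight matrices have the form $A\otimes I$ and all biases have the form $b\otimes\one$, where the second factor acts on $\iota$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:test}, placing the nodes of $\iota$ last. For a transcript $b$, let $x'$ be the value it records for $x\in\{0,1\}^d$, and let $r$ be the value it records for $R$. The integer
\[
\Delta(x,b)=\sum_j(x_j+x_j'-2x_jx_j')+(1-r)+(d+2)E(b)
\]
vanishes exactly when $b$ is valid, $x'=x$ and $r=1$. Thus $\varphi(\Delta(x,b))$ is the indicator of this event.

The first hidden layer consists of the neurons $\sigma(\Delta(x,b)+e)$, indexed by $(e,b)$ with $e\in\{-1,0,1\}$. Its weights and its bias have ranks $O(d+1)$. Combine these neurons with the coefficients $(1,-2,1)$, and sum over all digits of $b$ except the home pins of $y_1,\dots,y_{L-1},\iota$. This gives the count $m$ tested by $\mathsf{Q}_L$. The summation is a Kronecker product of small matrices, so it has TT-rank one.

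The next hidden layer evaluates the quantifier by
\[
[m\ge\theta]=\sigma(m-\theta+1)-\sigma(m-\theta).
\]
Another rank-one map sums over $y_{L-1}$. Repeating this step proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ch}]
For a language in $\mathsf{C}_L\mathsf{P}/\poly$, use Fact~\ref{fact:ch} and build the advice into the circuit. Apply Lemma~\ref{lem:count} with $\iota$ empty, and subtract $\theta-1$ from the output, where $\theta$ is the threshold of $\mathsf{Q}_1$. This is a compact classifier with $L$ hidden layers. Languages in $\mathsf{PSPACE}$ are defined by polynomially many existential and universal quantifiers \cite{chandra}, so the same argument covers unrestricted depth.

Conversely, take the description of the network as advice. By positive homogeneity of $\sigma$, we may rescale the layers by powers of two so that all weights and biases are integers. Neuron indices, weights and activations then have polynomially many digits. Any single weight or bias is computable in polynomial time by multiplying cores.

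We claim that an activation in hidden layer $\ell$ is computable from $x$ and its index in polynomial time with a $\mathsf{C}_{\ell-1}\mathsf{P}$ oracle. This holds for $\ell=1$, because only $d$ inputs can be nonzero. Suppose it holds for $\ell$. A pre-activation in the next layer is a sum of at most exponentially many integers, each computable with that oracle. It is therefore a difference of two $\#\mathsf{P}^{\mathsf{C}_{\ell-1}\mathsf{P}}$ functions. Comparing it with a given integer is a problem in $\mathsf{PP}^{\mathsf{C}_{\ell-1}\mathsf{P}}=\mathsf{C}_\ell\mathsf{P}$, and binary search finds its value. This proves the claim.

For $\ell=L$, the same comparison decides the sign of the output in $\mathsf{C}_L\mathsf{P}$. For unrestricted depth, evaluate the output recursively. There are polynomially many layers, and each needs one index and one partial sum in memory. So polynomial space is enough.
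\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
\textbf{Two maxima.} Following \cite{zhang}, write each neuron as a difference $g-h$, starting from $x_j-0$ for the inputs. A pre-activation $\sum_kw_k(g_k-h_k)+b$ equals $G-H$, where
\[
G=b+\sum_k\big(\sigma(w_k)g_k+\sigma(-w_k)h_k\big),\qquad H=\sum_k\big(\sigma(w_k)h_k+\sigma(-w_k)g_k\big).
\]
The activation is $\max\{G,H\}-H$. If there are $m$ hidden neurons, this gives $f=g-h$, where $g$ and $h$ are built from affine functions by nonnegative linear combinations and $m$ binary maxima.

A string $\omega\in\{0,1\}^m$ selects one argument of each maximum. It yields affine functions $g_\omega\le g$ and $h_\omega\le h$, and at each point some selection gives equality. Therefore
\[
f=\max_\omega g_\omega-\max_\omega h_\omega .
\]
Add a common constant and multiply by a power of two, both with $\poly(n)$ digits. We may then assume that all $g_\omega$ and $h_\omega$ are nonnegative on the cube and have integer coefficients. These coefficients are computable from $\omega$ in polynomial time. We describe the next step for $g$; it is the same for $h$.

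\textbf{A triangulation with a short description.} Put $D=d+1$ and write $g_\omega(x)=\langle p_\omega,(x,1)\rangle$ with $p_\omega\in\mathbb{Z}^D$. Read $\omega$ as an integer, and assign the heights
\[
\eta_\omega=\sum_{j=0}^{D+1}\Theta^j\omega^j.
\]
A minimal affine dependence $(\lambda_\omega)$ among the indexed points $p_\omega$ involves at most $D+2$ indices. By Cramer's rule, it can be scaled to integers with $\poly(n)$ digits. By the Vandermonde determinant, the integers $\sum_\omega\lambda_\omega\omega^j$, for $0\le j\le D+1$, are not all zero. Hence one integer $\Theta$ with $\poly(n)$ digits gives $\sum_\omega\lambda_\omega\eta_\omega\ne0$ for all minimal dependences at once.

Let $\mathcal{S}$ consist of the nonempty sets $S$ for which some affine function $\alpha$ satisfies
\begin{equation}\label{eq:face}
\alpha(p_\omega)=\eta_\omega\quad(\omega\in S),\qquad \alpha(p_\omega)<\eta_\omega\quad(\omega\notin S).
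\end{equation}
Such a set contains no minimal dependence. It is therefore affinely independent, and $|S|\le D+1$. These sets index the lower faces of $\mathrm{conv}\{(p_\omega,\eta_\omega)\}$, so they form a triangulation of $\mathcal{P}=\mathrm{conv}\{p_\omega\}$.

System \eqref{eq:face} has $D+1$ unknowns, and its coefficients have $\poly(n)$ digits. If it is solvable, it has a rational solution with $\poly(n)$ digits. To see this, maximize the smallest slack, capped at $1$, and apply Cramer's rule. Membership in $\mathcal{S}$ thus has the form $\exists\alpha\,\forall\omega\,R$ with a polynomial-time predicate $R$.

\textbf{Inclusion--exclusion.} We claim that, on the cube,
\begin{equation}\label{eq:ie}
\max_\omega g_\omega(x)=\sum_{S\in\mathcal{S}}(-1)^{|S|-1}\min_{\omega\in S}g_\omega(x).
\end{equation}
Fix $x$ and $t$, and consider the open half-space $\mathcal{H}=\{p:\langle p,(x,1)\rangle>t\}$. Every point of $\mathcal{P}\cap\mathcal{H}$ has positive barycentric weight on vertices in $\mathcal{H}$. Shrink its other weights to zero and renormalize. This moves the point along a segment within $\mathcal{P}\cap\mathcal{H}$. It defines a deformation retraction onto the subcomplex of simplices whose vertices all lie in $\mathcal{H}$.

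Since $\mathcal{P}\cap\mathcal{H}$ is convex, this subcomplex has Euler characteristic $1$ if $\mathcal{P}\cap\mathcal{H}$ is nonempty, and $0$ otherwise. That is,
\[
\sum_{S\in\mathcal{S}}(-1)^{|S|-1}\big[\min_{\omega\in S}g_\omega(x)>t\big]=\big[\max_\omega g_\omega(x)>t\big].
\]
Integrating over $t\ge0$ proves \eqref{eq:ie}.

\textbf{The network.} Let a bit string $\iota$ encode a choice between $g$ and $h$, a list $\omega_0,\dots,\omega_D$, integer vectors $a_0,\dots,a_D$ in two's complement, and a sign. Put $\chi(\iota)=1$ if the following hold for the chosen function, and $\chi(\iota)=0$ otherwise.
\begin{itemize}
\item The list enumerates some $S\in\mathcal{S}$ in increasing order, with its last element repeated as needed.
\item $a_t=p_{\omega_t}$ for every $t$.
\item The sign is $(-1)^{|S|-1}$ for $g$ and $(-1)^{|S|}$ for $h$.
\end{itemize}
Let $\mu_\iota(x)=\min_t\sigma(\langle a_t,(x,1)\rangle)$. Let the integer $\Lambda=2^{\poly(n)}$ bound every $\mu_\iota$ on the cube. By \eqref{eq:ie},
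\begin{equation}\label{eq:final}
f(x)=\sum_\iota\mathrm{sign}(\iota)\,\sigma\big(\mu_\iota(x)-\Lambda(1-\chi(\iota))\big).
\end{equation}

Lemma~\ref{lem:count}, with $x$ empty and $L=2$, computes the vector $\chi$ with three hidden layers. A second network computes $\mu$. Its first layer has the neurons $\sigma(\langle a_t,(x,1)\rangle)$, indexed by $(t,\iota)$. The weights and bias of this layer are sums of $\poly(n)$ rank-one tensors, one for each digit of the $a_t$. Then $\lceil\log_2(d+2)\rceil$ layers take minima, using $\min\{y,z\}=\sigma(y)-\sigma(y-z)$ for $y\ge0$. These layers have the form $A\otimes I$, where $A$ has $O(d)$ rows and columns. The second network has at least three hidden layers, and we pad the first to the same depth with identity layers.

To run the two networks side by side, index the neurons by a selector bit, the local index of each network, and $\iota$. Replace two layers $A\otimes I$ and $A'\otimes I$ by
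\[
\big(\mathrm{diag}(1,0)\otimes A\otimes J'+\mathrm{diag}(0,1)\otimes J\otimes A'\big)\otimes I .
\]
Here $J$ and $J'$ have the shapes of $A$ and $A'$, with a $1$ in the upper left corner and zeros elsewhere. They have TT-rank one for any choice of modes. The biases and first-layer weights are extended by zero in the same way. By (R1), the description length stays polynomial.

One last hidden layer merges the two outputs as in \eqref{eq:final}. It has the same form, with the selector matrices replaced by the rows $(1,0)$ and $(0,1)$. The output weights depend on one digit of $\iota$, and they also undo the initial scaling. The number of hidden layers is $\lceil\log_2(d+2)\rceil+2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

\begin{proof}
(a) Fix an architecture with $p<d$ parameters. Its values at the $d$ unit vectors define a locally Lipschitz map $\R^p\to\R^d$, whose image has measure zero. There are only countably many architectures.

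(b) A core with $k$ entries from $\mathbb{A}$ is described, together with its shape, by $O(k)$ bits. So there are $2^{O(p)}$ networks with at most $p$ such parameters. Consider the piecewise linear functions with $\lfloor s/20\rfloor$ equally spaced knots and with knot values in $[0,1]\cap3\varepsilon\mathbb{Z}$. They are ordinary networks of size at most $s$ with $\Gamma=O(s^2)$, so $B=\Theta(\log(1/\varepsilon))$. There are $2^{\Omega(s\log(1/\varepsilon))}$ of them, and no network is within $\varepsilon$ of two. Hence one of them needs $p=\Omega(sB)$.

(c) Each row $w$ of the hidden weight matrix, viewed as a $\rho\times\rho$ matrix, has rank below $\rho$. Thus $\det w=0$. The operator $\det(\partial/\partial x_{j_1j_2})$ therefore annihilates every neuron, in the sense of distributions. It then annihilates every uniform limit of such networks on the open cube. But it maps $x_{11}x_{22}\cdots x_{\rho\rho}$ to $1$. This is the standard obstruction to density of ridge functions \cite{lin}.
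\end{proof}

\end{document}
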